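# Decomposable Markov Decision Processes: The Trade-off Between Reward and Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposable Markov decision process (MDP) has $M$ independent components that share one action and whose rewards add up. Assuming nonnegative rewards, we ask what fraction of the optimal reward can be guaranteed within a given time budget. For fixed $M$, the answer is governed by a fractional bin packing number $\chi$: the items are the logarithms of the component sizes, and the bin is the logarithm of the budget. A higher-order fluid formulation and a simple policy guarantee the fraction $1/\chi$ in time polynomial in the budget. For the long-run average reward, we prove without any complexity assumption that no deterministic algorithm guarantees more within the budget. Likewise, as $M$ grows, a deterministic algorithm needs time $|\mathcal S|^{\alpha-\varepsilon}$ to guarantee a fraction $\alpha$, where $\mathcal S$ is the system state space. This holds for components whose size depends only on $\alpha$ and $\varepsilon$. Under the strong exponential time hypothesis, both lower bounds extend to discounted problems with short horizons. There they are matched by algorithms, provided that transitions are sparse when $M$ is fixed. Analogous results hold for restless bandits with arms of growing size.

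*Keywords*: dynamic programming; Markov processes; linear programming; computational complexity.

## 1. Introduction

Large stochastic control problems are usually assembled from small parts. In the decomposable MDP of Bertsimas and Mišić (2016), $M$ components move independently given the current action, and the reward is a sum over components. Such a problem has a short description, but dynamic programming must work on the product $\mathcal S$ of the component state spaces.

The standard remedy is to model the components separately. Lagrangian relaxations, additive value function approximations and the fluid formulation of Bertsimas and Mišić all do so. These authors also propose higher-order formulations, which model groups of components jointly and so spend more computation to obtain more accuracy.

How much accuracy does this computation buy, and could another method buy more? We answer both questions in the worst case, for nonnegative rewards. We make four contributions.

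1. We give a guarantee for higher-order formulations. Let component $m$ have at most $N^{\sigma_m}$ states, and allow groups with at most $N^c$ joint states. Let $\chi(\sigma,c)$ be the fractional number of bins of capacity $c$ needed to pack items of sizes $\sigma_1,\dots,\sigma_M$. The fluid bound is within a factor $\chi(\sigma,c)$ of the optimum, and a simple policy earns the fraction $1/\chi(\sigma,c)$. This part is elementary.

2. Our main result is the converse. For fixed $M$, $c\ge\max_m\sigma_m$ and the average reward criterion, **no deterministic algorithm with running time $O(N^c)$ guarantees more than the fraction $1/\chi(\sigma,c)$**. This covers both bounds and policies, and it uses no conjecture such as $\mathrm P\ne\mathrm{NP}$. For example, with components of sizes $N$, $N$ and $N^2$, exceeding one half of the optimum takes time $N^{3-\varepsilon}$, and exceeding two thirds takes time $N^{4-\varepsilon}$.

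3. We prove the corresponding lower bound $|\mathcal S|^{\alpha-\varepsilon}$ for many components of bounded size and polynomially many actions. Under the strong exponential time hypothesis (SETH), both lower bounds hold for discounted problems with short horizons. In particular, when the component sizes, the number of actions and the horizon are polynomial in $M$, SETH implies that the best exponent of $|\mathcal S|$ for earning a fraction $\alpha$ is exactly $\alpha$.

4. We extend the results to restless bandits. Fix $M$ arms with $N$ states each and $K\le M/2$ activations per period. Solving the arms one at a time earns the fraction $K/M$. For average reward and every $k>K$, a deterministic algorithm needs time $N^{k-\varepsilon}$ to guarantee more than $(k-1)/M$.

These statements have limits. For average reward, our upper bound is polynomial in $N^c$ rather than nearly linear, so the exponents match only up to a constant factor. The exact match for short horizons relies on SETH. We do not treat randomized algorithms.

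Section 2 discusses earlier work. Section 3 defines the problem and proves the guarantee. Section 4 gives the lower bounds, Section 5 treats bandits, and Section 6 concludes. The proofs are in the companion that follows Section 6.

## 2. Literature Review

Decomposition methods for MDPs include the relaxation of Whittle (1988), the approximate linear optimization approach of de Farias and Van Roy (2003) and the Lagrangian relaxation of Adelman and Mersereau (2008). Bertsimas and Mišić (2016) show that their fluid bound is at least as tight as the additive versions of these bounds. Their higher-order proposal follows the hierarchy of Bertsimas and Niño-Mora (2000). Known guarantees typically concern limits with many arms (Weber and Weiss 1990) or arms with special structure (Guha et al. 2010); see Niño-Mora (2023) for a survey.

Our upper bound extends an observation of Singh and Cohn (1998): with nonnegative rewards, the optimal value lies between the maximum and the sum of the component values. Solving pieces of an instance exactly is also a standard device in exponential-time approximation (Cygan et al. 2009). It is not always optimal, since Bansal et al. (2019) improve on it for independent sets.

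The benchmark negative result is that restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis 1999). That result yields a time bound only under a conjecture, and it does not relate the guarantee to the running time. Unconditional bounds of the form $N^{\Omega(k)}$ are known for exact problems, such as $k$-pebble games (Adachi et al. 1984) and the intersection of $k$ tree automata (Swernofsky and Wehar 2015). Balasubramanian and Majumdar (2026) give an unconditional quadratic bound for pushdown reachability on multitape Turing machines.

In reductions to automata intersection, each component checks its own part of a computation. This does not suffice for our question, because a controller can sacrifice one checker and keep nearly all of the reward. Our main idea is to arrange that every group too large for the budget can check the whole computation by itself.

We borrow several tools. Linear fingerprints go back to Freivalds (1979), and ours come from the counting argument of Varshamov (1957). The probabilistic clock is due to Gill (1977). Our simulation of a random access machine follows Heath et al. (2023) and Heath (2023), who combine read-once memory with a self-routing network to obtain cyclic circuits. We prove the version that we need in full, because our exponent depends on moving through the network with a single register.

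## 3. Methodology

### 3.1. Problem Definition

Component $m\in\{1,\dots,M\}$ has a state space $\mathcal S^m$ of size $n_m$, and $\mathcal S=\prod_m\mathcal S^m$. In each period the controller observes the state and chooses an action $a$ from a finite set $\mathcal A$. Component $m$, in state $i$, then earns $g^m_{ia}\ge0$ and moves to $j$ with probability $p^m_{ija}$, independently of the other components.

An instance lists the initial state $\mathbf s(1)$, the rewards and the nonzero transition probabilities, all rational. Let $\Delta$ be the largest number of successors of a component state under one action, and let $\bar g=\sum_m\max_{i,a}g^m_{ia}$.

Let $r_t$ be the expected reward of a policy $\pi$ in period $t$. Its value is

$$J^\pi=(1-\beta)\sum_{t\ge1}\beta^{t-1}r_t\quad(\beta<1),\qquad J^\pi=\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tr_t\quad(\beta=1).$$

Let $J^*=\sup_\pi J^\pi$. We call $1/(1-\beta)$ the *horizon*. A *group* is a set $C$ of components. It forms an MDP of its own, with state space $\mathcal S^C$, transition probabilities $p^C$ and optimal value $J^*_C$.

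### 3.2. Higher-Order Fluid Formulation

Let $\beta<1$ and $T\ge1$, and let $\mathcal C$ be a family of groups that covers all components. For $t\le T$, the variable $x^C_{sa}(t)\ge0$ represents the probability that group $C$ is in state $s$ and action $a$ is taken. The index $T+1$ aggregates the discounted remaining periods. The formulation is

$$\begin{aligned}\text{maximize}\quad&(1-\beta)\sum_{t=1}^{T+1}\beta^{t-1}\sum_{m,i,a}g^m_{ia}\,x^m_{ia}(t)\\ \text{subject to}\quad&\sum_ax^C_{sa}(1)=\mathbb I\{s=\mathbf s^C(1)\},\\&\sum_ax^C_{sa}(t)=\sum_{s',a}p^C_{s'sa}\Big(x^C_{s'a}(t-1)+\beta\,\mathbb I\{t=T+1\}\,x^C_{s'a}(t)\Big),\quad 2\le t\le T+1,\\&x^C(t)\text{ and }x^{C'}(t)\text{ have the same marginal on }\mathcal S^{C\cap C'}\times\mathcal A.\end{aligned}\tag{1}$$

The constraints range over $C,C'\in\mathcal C$ and $s\in\mathcal S^C$, and $x^m$ is the common marginal of the groups that contain $m$. Denote the optimal value by $Z_{\mathcal C}$. Singleton groups give the finite formulation of Bertsimas and Mišić, scaled by $1-\beta$.

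### 3.3. Properties of the Formulation

A *fractional cover* is a vector $y\ge0$ with $\sum_{C\ni m}y_C\ge1$ for every $m$.

**Proposition 1.** *For every fractional cover $y$ of the components by groups in $\mathcal C$,*

$$J^*\le Z_{\mathcal C}\le\sum_Cy_CJ^*_C\le\Big(\sum_Cy_C\Big)\max_CJ^*_C\le\Big(\sum_Cy_C\Big)J^*.$$

*For $\beta=1$, the same chain holds with $Z_{\mathcal C}$ omitted.*

The proof (Section EC.1) uses the fact that the variables of each group describe a policy for that group.

Now suppose that $n_m\le N^{\sigma_m}$ and $c\ge\max_m\sigma_m$, and write $\sigma(C)=\sum_{m\in C}\sigma_m$. Let $\mathcal C$ consist of the groups with $\sigma(C)\le c$. For fixed $M$, $T$ and $|\mathcal A|$, problem (1) then has $O(N^c)$ variables. Let $\chi(\sigma,c)$ be the least total weight of a fractional cover. This is the bin packing relaxation of Gilmore and Gomory (1961). By duality,

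$$\chi(\sigma,c)=\max\Big\{\sum_mw_m:\ w\ge0,\ \sum_{m\in C}w_m\le1\text{ for all }C\in\mathcal C\Big\}.\tag{2}$$

For equal components and groups of size $k$, the value is $M/k$. It is attained by giving weight $1/k$ to each of the $M$ cyclic intervals of length $k$.

### 3.4. Group-Based Policy

**Algorithm 1.** Solve the MDP of each group with $y_C>0$. Report the bound $\sum_Cy_CJ^*_C$, and follow an optimal policy of the group with the largest value.

**Proposition 2.** *Algorithm 1 earns at least $J^*/\sum_Cy_C$. Each group can be solved in time polynomial in $|\mathcal S^C|$ and the input length. For a finite horizon $H$, each group can be solved to additive error $\eta\bar g$ with*

$$O\big(|\mathcal S^C|\,M\Delta|\mathcal A|\,H\log(2H/\eta)\big)$$

*arithmetic operations of logarithmic precision.*

## 4. Comparisons to Other Approaches

We now compare this guarantee with that of an arbitrary deterministic algorithm.

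### 4.1. Competing Algorithms

An algorithm is a deterministic program for a random access machine with the usual arithmetic, bitwise, memory and branching instructions. It runs in time $\tau$ if it executes at most $\tau$ instructions, on integers of $O(\log\tau)$ bits. An *$\alpha$-approximation algorithm* is either of the following.

- A *bounding algorithm* outputs a number $Z\ge J^*$ with $\alpha Z\le J^*+o(\bar g)$.
- A *controller* reads the state and outputs an action in each period, and its policy satisfies $J^\pi\ge\alpha J^*-o(\bar g)$. It may keep memory between periods. Its time is measured per period, with preprocessing charged to the first period.

The terms $o(\bar g)$ refer to the limit in which the size parameter, $N$ or $M$, grows. Allowing them only strengthens the lower bounds.

We use SETH (Impagliazzo and Paturi 2001) through the following consequence, which follows from the sparsification lemma of Impagliazzo et al. (2001). For every $\delta>0$, satisfiability of CNF formulas with $D$ variables and at most $D^2$ literal occurrences cannot be decided in time $O(2^{(1-\delta)D})$.

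Below, $\kappa$ is a sufficiently large absolute constant.

### 4.2. A Fixed Number of Components

**Theorem 1.** *Fix $M$, positive rationals $\sigma_1,\dots,\sigma_M$, a number $c\ge\max_m\sigma_m$, and $\alpha$ with $1/\chi(\sigma,c)<\alpha\le1$. Consider instances with $n_m\le N^{\sigma_m}$, two actions and $\Delta\le2$.*

*(a) For $\beta=1$, no $\alpha$-approximation algorithm runs in time $O(N^c)$.*

*(b) Under SETH, the same holds for discounted instances with deterministic transitions and horizon at most $(\log N)^\kappa$.*

For equal components, improving on the guarantee $k/M$ of the formulation of order $k$ therefore takes essentially as long as writing down the formulation of order $k+1$.

### 4.3. Many Small Components

**Theorem 2.** *For every $0<\varepsilon<\alpha\le1$, there is an integer $n$ such that the following holds for instances with $M$ components of $n$ states each and at most $M^\kappa$ actions.*

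*(a) For $\beta=1$, no $\alpha$-approximation algorithm runs in time $O(|\mathcal S|^{\alpha-\varepsilon})$.*

*(b) Under SETH, the same holds for discounted instances with deterministic transitions and horizon at most $M^\kappa$.*

The hard instances have length polynomial in $M$, so the difficulty does not come from reading the data. Part (a) of both theorems also holds for discounted problems if $1-\beta=2^{-e}$ may be entered by writing $e$ in binary.

### 4.4. Comparison of Bounds

Combining the theorems with Proposition 2 gives exact answers for short horizons.

**Corollary 1.** *Assume SETH.*

*(a) Fix $M$, $\sigma$ and $c$ as in Theorem 1. Suppose that $|\mathcal A|$, $\Delta$, the horizon and the length of each input number are polylogarithmic in $N$. The best constant fraction that can be guaranteed in time $N^{c+o(1)}$ is exactly $1/\chi(\sigma,c)$.*

*(b) Suppose that the components have a common size $n\ge2$, and that $n$, $|\mathcal A|$, the horizon and the input length are polynomial in $M$. A fraction $\alpha\in(0,1]$ can be guaranteed in time $|\mathcal S|^{\alpha+o(1)}$, and no smaller exponent works for this whole class.*

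For (a), note that $\chi(\sigma,c+\delta)=\chi(\sigma,c)$ for small $\delta>0$. For (b), use cyclic intervals of length $\lceil\alpha M\rceil$.

### 4.5. Construction of the Hard Instances

A *register game* is a directed graph with a start node, together with a register of $D$ bits that is initially zero. There are six types of nodes:

- At a *choice* node, the controller picks one of two successors.
- At a *chance* node, a fair coin picks one.
- At a *test* node, a specified register bit determines the successor.
- At a *flip* node, a specified register bit is inverted.
- At an *accept* or a *reject* node, play ends.

Let $\operatorname{val}(G)$ be the largest achievable probability of acceptance in the game $G$. Our first lemma says that $D$ bits suffice to simulate almost $2^D$ instructions.

**Lemma 1.** *Given a program $P$ without input and a sufficiently large integer $D$, one can build games $G_0,G_1$ with $D$-bit registers, in time polynomial in $|P|$ and $D$, with the following property. If $P$ outputs the bit $v$ within $2^D/D^3$ instructions, using integers of at most $D^2$ bits, then $\operatorname{val}(G_v)=1$ and $\operatorname{val}(G_{1-v})\le2^{-D}$.*

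The second lemma spreads a game over the components. Let $D=LB$ for positive integers $L$ and $B$. Fix positive integers $b_1,\dots,b_M$ and weights $w_m\ge0$. Call a group $C$ *small* if

$$\sum_{m\in C}b_m<B+M.$$

**Lemma 2.** *Let $G_0,G_1$ have $D$-bit registers and $\nu$ nodes in total, and suppose that $2^B$ exceeds a suitable constant times $MB(\nu+D)$. There is an instance $I(G_0,G_1)$ with*

$$n_m\le2^{(L+2)b_m+2},\qquad|\mathcal A|=O(MB(\nu+D)),\qquad\Delta\le2,$$

*in which component $m$ earns $w_m$ in an absorbing state "done" and nothing elsewhere. Two of its actions are called "select 0" and "select 1". It has the following properties.*

*(a) If $\operatorname{val}(G_v)=1$ for some $v$, then some policy makes all components done almost surely.*

*(b) If the first action is "select $v$", the set of components that are ever done is small, except with probability at most $M\operatorname{val}(G_v)$. After any other first action, this set is always small.*

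*(c) If the games have no cycles and no chance nodes, the instance is deterministic. The policy in (a), and any play whose done set is not small, then finish within $|\mathcal A|$ periods.*

*The instance can be built in time $(2^B+\sum_mn_m)\cdot\operatorname{poly}(\nu,D,\sum_mb_m)$.*

Each component stores a short fingerprint of the register. To read a bit, the controller must announce the block that contains it, and a false announcement destroys all but a small group. The components take turns supplying the coins, so every survivor has seen one complete game played with fair coins.

The theorems then follow by diagonalization. Given a fast approximation algorithm, a program could build the instance that describes its own execution, learn its own output, and output the opposite. Sections EC.2, EC.3 and EC.5 give the details.

## 5. Application to Multiarmed Bandit Problems

### 5.1. Problem Definition

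In a restless bandit, exactly $K$ of the $M$ components, now called arms, are activated in each period. The reward and the transition of an arm depend only on its state and on whether it is active. Passive arms may earn rewards. Exchanging the two modes if necessary, we assume $1\le K\le M/2$.

A group of at most $K$ arms can be solved one arm at a time, because the remaining arms can absorb unused activations. We therefore add all such groups to $\mathcal C$ and write $\chi_K(\sigma,c)$ for the resulting value of (2). Algorithm 1 earns the fraction $1/\chi_K(\sigma,c)$.

### 5.2. Enforcing Action Consistency

An arm sees only its own activations, whereas Lemma 2 needs every component to see the same action. This is the action consistency constraint that Bertsimas and Mišić relax. The activation budget can be made to enforce it.

**Proposition 3.** *Consider a decomposable MDP with two actions and rewards that depend only on states. There is a restless bandit with $K$ activations that devotes a frame of $f\le2M^{K+1}$ periods to each period of the MDP. Arm $m$ has at most $2fn_m+1$ states. It either carries a state of component $m$ and earns that state's reward, or has failed permanently and earns nothing.*

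*(a) Every MDP policy can be reproduced without any arm failing.*

*(b) Every bandit policy can be coupled with an MDP policy so that, while more than $K$ arms survive, each survivor carries the state of its component.*

### 5.3. Lower Bounds

**Theorem 3.** *The following statements hold unconditionally for restless bandits with $\beta=1$.*

*(a) Fix $M$, $K$, positive rationals $\sigma_m$, $c\ge\max_m\sigma_m$, and $\alpha$ with $1/\chi_K(\sigma,c)<\alpha\le1$. For arms with at most $N^{\sigma_m}$ states, no $\alpha$-approximation algorithm runs in time $O(N^c)$.*

*(b) Fix $K$ and $0<\varepsilon<\alpha\le1$. There is a polynomially bounded function $n(M)$ such that, for $M$ arms with $n(M)$ states each, no $\alpha$-approximation algorithm runs in time $O(|\mathcal S|^{\alpha-\varepsilon})$.*

*Under SETH, both statements hold for discounted bandits with deterministic transitions, with horizon polylogarithmic in $N$ in (a) and polynomial in $M$ in (b).*

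For example, take 100 arms with $N$ states each and 10 activations. One tenth of the optimal average reward is available from single-arm calculations. Guaranteeing more takes time $N^{11-\varepsilon}$, and guaranteeing one half takes time $N^{50-\varepsilon}$. This is compatible with asymptotic optimality theorems, which keep the arms fixed while $M$ and $K$ grow.

## 6. Conclusion

We have related the fraction of the optimal reward that can be guaranteed in a decomposable MDP to the time available. In the settings studied here, a deterministic algorithm cannot improve on the guarantee obtained from the groups whose state spaces fit within its budget. Better guarantees for fluid, Lagrangian or index methods must therefore use structure beyond decomposability.

Three questions remain open. The first is whether the sharp lower bounds hold unconditionally when $\beta$ is written as an ordinary fraction. The second is whether the upper bound for average reward can be brought down to the same exponent. The third is whether Theorem 3(b) holds for arms of bounded size.

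## Companion: Proofs

### EC.1. Proofs of Propositions 1 and 2

The state-action probabilities of any policy, with the discounted tail summed into index $T+1$, are feasible for (1). Hence $J^*\le Z_{\mathcal C}$.

For any feasible $x$, the vector $z^C=\sum_t\beta^{t-1}x^C(t)$ satisfies

$$\sum_az^C_{sa}=\mathbb I\{s=\mathbf s^C(1)\}+\beta\sum_{s',a}p^C_{s'sa}z^C_{s'a}.$$

It is therefore the discounted occupation measure of a policy for $C$ (Puterman 1994, Chapter 6). So the components in $C$ contribute at most $J^*_C$ to the objective. Contributions are nonnegative and $y$ is a cover, which gives $Z_{\mathcal C}\le\sum_Cy_CJ^*_C$.

An optimal policy for $C$ earns at least $J^*_C$ in the full system. This proves the remaining inequalities and the guarantee of Algorithm 1.

For $\beta=1$, a system policy induces a randomized policy for $C$ by simulating the other components. In a finite MDP, even the limit superior of the average reward is at most the optimal value (Puterman 1994, Chapter 9). Summing with weights $y_C$ gives $J^*\le\sum_Cy_CJ^*_C$.

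Under either criterion, a finite MDP is solved in polynomial time by linear programming. For $\beta<1$, after $O(H\log(2H/\eta))$ steps of value iteration, both the value and the greedy policy have error at most $\eta\bar g$. Since the iteration is a contraction, logarithmic precision suffices. For each action, the expectation is computed one component at a time, in $O(M\Delta|\mathcal S^C|)$ operations. ∎

### EC.2. Proof of Lemma 1

**Step 1: Read-once memory.** We first turn $P$ into a sequence of strings $\xi_t$, $0\le t<2^{D-1}$, of polynomial length. They satisfy

$$a_t=a(\xi_t)\in\{0,\dots,2^D-1\},\qquad\bar a_t=a_t\bmod2^{D-1},\qquad\xi_{t+1}=\Phi(\xi_t,\xi_{\bar a_t}).$$

Here $a$ and $\Phi$ are circuits that can be built in polynomial time, $\bar a_t\le t$, and the addresses $a_t$ are *distinct*.

The string $\xi_t$ holds the clock $t$, the processor state, a work area and one *record*. The memory of $P$ is a binary tree of depth $D^2$ with words at the leaves. Each tree node is a record, and a pointer to it is the time at which it was written. A null pointer stands for an all-zero subtree. The processor keeps the pointer to the root.

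To access a word, the processor reads the records on its root-to-leaf path into the work area, one per step, with $a_t$ equal to the pointer. It executes the instruction and then writes fresh records for the path, from the leaf upward. Each fresh internal record points to the fresh child and to the old sibling. Every record that was read has now left the tree, so no pointer is requested twice. Steps that read nothing use $a_t=2^{D-1}+t$.

An instruction takes $O(D^2)$ steps, and the processor idles after halting. Under the hypothesis of the lemma, a designated bit of the last string therefore equals the output $v$.

**Step 2: Disjoint routes.** For $0\le j\le D$, let $r_j(t)$ count the earlier requests whose addresses share their first $j$ bits with $a_t$. Addresses are distinct, so $r_j(t)<2^{D-j}$. Let $u_j(t)$ be the $D$-bit word formed by those $j$ bits followed by $r_j(t)$. Then $u_0(t)=t$ and $u_D(t)=a_t$.

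A *station* is a label together with a $D$-bit position. For $j=0,\dots,D-1$ in turn, with $e$ denoting bit $j+1$ of $a_t$, request $t$ visits:

- the station with label $j$ and position $u_j(t)$;
- for $i=0,\dots,D-j$, the station with label $(j,e,i)$ whose position is $u_j(t)$ with its lowest $i$ bits replaced by those of $u_{j+1}(t)$.

It ends at the station with label $D$ and position $a_t$. Consecutive positions differ in at most one bit.

No two requests share a station. This is clear for the labels $j$. Suppose that $t<t'$ share a station with label $(j,e,i)$. Their addresses then agree in the first $j+1$ bits, and their ranks $r_j$ agree outside the lowest $i$ bits. Hence

$$0<r_{j+1}(t')-r_{j+1}(t)\le r_j(t')-r_j(t)<2^i.$$

But the first difference equals $u_{j+1}(t')-u_{j+1}(t)$, which is divisible by $2^i$. This is a contradiction.

**Step 3: Local rules.** We introduce *cells*, each named by a type and a position. Their intended contents are as follows; all other cells stay empty.

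- $X(t)$ contains $\xi_t$.
- At a station $(\lambda,u)$ of request $t$, the forward cell $F_\lambda(u)$ contains $a_t$. If $\lambda=(j,e,i)$, it also contains $u_{j+1}(t)$.
- At the same station, the return cell $R_\lambda(u)$ contains $\xi_{\bar a_t}$.
- At a station $(j,u)$ with $j<D$, the cell $Q_j(u)$ counts the earlier requests with the same $j$-bit prefix whose next address bit is 1.

A forward cell and its content determine the next station. The following rules fill a cell once the cells they refer to are filled.

1. $X(0)=\xi_0$, and $X(u)=\Phi(X(u-1),R_0(u-1))$ for $0<u<2^{D-1}$. Also, $F_0(u)=a(X(u))$.
2. Suppose that $F_j(u)$ is filled. If $u\bmod2^{D-j}=0$, then $Q_j(u)=0$. Otherwise $Q_j(u)$ is $Q_j(u-1)$ plus bit $j+1$ of $F_j(u-1)$.
3. If bit $j+1$ of $F_j(u)$ is $e$, then $F_{(j,e,0)}(u)$ is filled from $F_j(u)$ and $Q_j(u)$. The new rank is $Q_j(u)$ if $e=1$, and $(u\bmod2^{D-j})-Q_j(u)$ if $e=0$.
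4. Every other forward cell is copied from a forward cell whose next station it is. Only the address is kept at a label $j$.
5. If $F_D(u)$ is filled, then $R_D(u)=X(u\bmod2^{D-1})$. Every other return cell is copied from the return cell of the next station, as determined by its own forward cell.

By Step 2, rules applied to intended contents produce only intended contents. Conversely, every intended content is produced, by induction on $t$. Indeed, once $X(0),\dots,X(t)$ and the cells of earlier requests are filled, request $t$ can travel forward. Its answer can return because $\bar a_t\le t$, and this fills $X(t+1)$.

After splitting into cases, there are polynomially many rules. Each rule for a cell at position $u$ has at most three premises, located at $u$, at $u-1$, or at $u$ with one specified bit set to a specified value. Its condition and its output are polynomial-size circuits in $u$ and the contents of the premises.

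**Step 4: A two-player game.** A Prover claims that the cell of a given type at the position in the register is filled, and that a given bit of it has a given value. The Prover names a rule for this type. A Skeptic then challenges one of three things: the condition, the relevant output bit, or a premise. For a premise, the Prover must claim a value for its first bit.

At a circuit gate, the Prover names input values consistent with the claimed output, and the Skeptic picks one of them. A claim about a constant or about a bit of $u$ is checked directly and decides the game. A claim about a bit of a premise is pursued by changing the register to the position of that premise and starting again. The Prover loses infinite plays.

The Prover can force a win exactly when the claim is true. One direction is an induction on the derivation of the cell. For the other, a winning strategy has a finite game tree. Induction on its height shows that all premises are filled and that all claims about them and about the gates are true. The rule therefore applies and gives the claimed bit.

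Only the position is kept in the register. Everything else takes polynomially many values and is kept in the node. Register updates use $O(D)$ test and flip nodes, and all choices can be made binary.

**Step 5: Replacing the Prover by chance.** For $v'\in\{0,1\}$, let $\Gamma$ be the game for the claim that the output bit is $1-v'$. Let it have $\mu$ nodes, and put $\rho=\mu2^D$.

The game $G_{v'}$ consists of repeated *trials* of $\Gamma$. Coins make the Prover's choices, and the controller makes the Skeptic's. Before every move, a further coin ends the trial with probability $1/2$. The trial also ends if the Prover loses. If the Prover wins, $G_{v'}$ rejects.

After each trial, the register is cleared and used to count through its $2^D$ values, with $3\mu$ coin tosses per value. If all $3\rho$ tosses are heads, $G_{v'}$ accepts. At the first tail, the register is cleared and a new trial starts.

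If $v'=v$, the claim is false, so the Skeptic can avoid losing forever. Acceptance then occurs almost surely, after $8^\rho\operatorname{poly}(D)$ moves in expectation.

If $v'\ne v$, the Prover can force a win within $\rho$ moves, since $\Gamma$ has at most $\rho$ configurations. Each trial therefore rejects with conditional probability at least $4^{-\rho}$. The probability of acceptance is at most $4^\rho8^{-\rho}\le2^{-D}$. ∎

### EC.3. Proof of Lemma 2

**Fingerprints.** We need linear maps $h_m:\mathbb F_2^B\to\mathbb F_2^{b_m}$ such that

$$\{m:h_m(x)=0\}\text{ is small for every }x\ne0.\tag{3}$$

Choose their matrices uniformly at random. For fixed $x\ne0$ and a fixed group that is not small, all maps of the group vanish at $x$ with probability at most $2^{-B-M}$. The expected number of vectors that violate (3) is therefore less than one.

Now fix the matrix entries one at a time, without increasing this conditional expectation. For each $x$, the events $h_m(x)=0$ remain independent, so the probability of a violation is computed by convolution. This finds the maps in time $2^B\operatorname{poly}(B,\sum_mb_m)$.

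**The graph.** Start with a root that has two edges. Edge $v$ leads to $M$ copies of $G_v$ in series. On acceptance, a copy clears the register and passes to the next copy, and the last copy passes to a node called *final*. Component $m$ *owns* the chance nodes of the $m$th copy.

Split the register into blocks $r^1,\dots,r^L\in\mathbb F_2^B$, and add a scratch block $z$ that is initially zero. Replace each test of bit $i$ of block $l$ by a path of *spelling* nodes, one for each coordinate $j\ne i$. The path ends in a *comparison* node, which has the successors of the original test.

Give each node two edges labeled 0 and 1, possibly equal. There are $O(MB(\nu+D))$ nodes, and we name them by distinct vectors in $\mathbb F_2^B$.

**Actions.** A *configuration* consists of the current node, the $L$ blocks and $z$. An action is a pair $(q,e)$ of a node and a bit. "Select $v$" is the action $(\text{root},v)$. Write $\mathbf u_i$ for the $i$th unit vector.

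The action $(q,e)$ *requires* that the current node be $q$. At a comparison node, it also requires $r^l=z+e\mathbf u_i$.

Its *effect* is to move along edge $e$ of $q$. In addition, a spelling node adds $e\mathbf u_j$ to $z$, a flip node adds the appropriate unit vector to its block, and a comparison node resets $z$ to zero.

Call an action *honest* if its requirements hold. In honest play, $z_i=0$ at every comparison, so $e=r^l_i$. Honest play therefore follows the rules of the games. Conversely, every legal play of the games can be carried out honestly.

**Components.** Component $m$ is *dead*, *done* or *live*, and the first two states are absorbing. A live state consists of $L+2$ vectors in $\mathbb F_2^{b_m}$ and one coin bit. Initially the vectors are the images under $h_m$ of the initial configuration.

Under action $(q,e)$, a live component dies in any of three cases:

- a requirement fails when checked on its stored images;
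- $q$ is a reject node;
- it owns $q$, and $e$ differs from its coin.

Otherwise it becomes done if $q$ is final. If $q$ is not final, it applies the effect to its images, which is possible by linearity. It tosses its coin if it owns the new node, and sets the coin to zero otherwise. The stated size and time bounds follow.

**Analysis.** For (a), select $v$, play honestly, obey the owners' coins and use an optimal strategy in each copy.

For (b), note that while all actions are honest, each live component holds the image of the true configuration. At the first dishonest action, the two sides of some requirement differ by a vector $x\ne0$. Only components with $h_m(x)=0$ survive, and by (3) they form a small group. This covers any first action other than a selection.

Consequently, if the done set is not small, the play was honest through the final node and some component $m$ survived its own copy of $G_v$. Fix $m$. While the play is honest and $m$ is live, every chance move in that copy equals a fresh fair coin, and every choice depends only on the past. The copy is thus played by a legitimate strategy for $G_v$. It is passed in this way with probability at most $\operatorname{val}(G_v)$. A union bound over $m$ proves (b).

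For (c), no coins are tossed and the graph is acyclic. An honest play therefore visits each node at most once before it ends. ∎

**Reduction to two actions.** Duplicate actions until their number is a power of two, and spell each action bit by bit. Each component buffers the bits and executes the action when the last one arrives. This multiplies the number of states by $O(|\mathcal A|)$ and slows play by a factor $\lceil\log_2|\mathcal A|\rceil$.

### EC.4. Proof of Proposition 3

A surviving arm stores a component state, the position within the frame and one bit. A frame begins with $M$ input periods. In the $m$th of these, arm $m$ sets its bit to 1 if it is active and to 0 otherwise.

Next comes one checking period for each triple $(i,j,U)$, where $i\ne j$ and $U$ is a set of $K-1$ further arms. In this period the following arms *demand* activation: every arm in $U$, arm $i$ if its bit is 1, and arm $j$ if its bit is 0. An arm whose demand is not met fails. Activation has no other effect.

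At the end of the frame, each survivor makes the transition of its component, using its bit as the action. The frame length is $M+M(M-1)\binom{M-2}{K-1}\le2M^{K+1}$.

For (a), give all arms the same bit, which is possible because $1\le K<M$. Each checking period then has exactly $K$ demands.

For (b), suppose that more than $K$ arms survive a frame, and that two survivors $i$ and $j$ have bits 1 and 0. Choose $U$ among the other survivors. Period $(i,j,U)$ then had $K+1$ demands from survivors, which is impossible. So all survivors used the same action.

The MDP policy simulates each frame internally and takes this common action, and we couple the transitions of the survivors with those of their components. Once at most $K$ arms remain, it acts arbitrarily. ∎

### EC.5. Proofs of Theorems 1, 2 and 3

Suppose that an algorithm contradicts one of the statements. We apply Lemma 2 to games whose size is bounded by a fixed polynomial in $D$. For Theorem 1 we then pass to two actions. For Theorem 3 we pass to two actions and apply Proposition 3.

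**Parameters.** We choose a sequence of parameters with $D=LB\to\infty$ that eventually has the following properties.

- (P1) The total weight $W=\sum_mw_m$ is a constant with $\alpha W>1$. Every small group has weight at most 1. For bandits, so does every group of at most $K$ arms.
- (P2) The resulting instance has the sizes required by the statement.
- (P3) For some fixed $\delta>0$, the quantities $2^B$, $\sum_mn_m$ and the assumed running time are all at most $2^{(1-\delta)D}$.
- (P4) $M$ and all $b_m$ are $O(D)$, and the ratio of consecutive values of $D$ tends to 1.

*Theorems 1 and 3(a).* Let $w$ be a rational optimal solution of (2), using the enlarged family $\mathcal C$ for bandits. Since $W>1/\alpha\ge1$, some group has $\sigma(C)>c$. Choose a rational $c_1>c$ that is smaller than every such $\sigma(C)$, and then $L\ge2$ with $c(L+3)<c_1L$. As $\ell$ runs through the multiples of a common denominator, put

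$$b_m=\sigma_m\ell,\qquad B=c_1\ell,\qquad N=2^{(L+3)\ell}.$$

A small group has $\sigma(C)<c_1+M/\ell$, and hence $\sigma(C)\le c$ for large $\ell$. This gives (P1). Component $m$ has at most $2^{(L+2)\sigma_m\ell}\operatorname{poly}(\ell)\le N^{\sigma_m}$ states, which gives (P2). Finally, $N^{\sigma_m}\le N^c=2^{c(L+3)\ell}$ and $D=c_1L\ell$, which gives (P3).

*Theorems 2 and 3(b).* Choose a rational $\gamma\in(\alpha-\varepsilon,\alpha)$, and put

$$b_m=b,\qquad B=\lfloor\gamma bM\rfloor-M,\qquad w_m=\frac1{\gamma M}.$$

A small group has fewer than $\gamma M$ members and $W=1/\gamma$, so (P1) holds for large $M$.

For Theorem 2, take $b=L$ and $n=2^{(L+2)L+2}$.

For Theorem 3(b), take $b=L\lceil\log_2M\rceil$ and $n=2^{(L+3)b}$. For large $M$, an arm has at most $2^{(L+2)b}M^{\kappa'}$ states, where $\kappa'$ depends only on $K$. This is at most $n$ if $L\ge\kappa'$.

In both cases, pad every component to exactly $n$ states. If first $M$ and then $L$ tends to infinity,

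$$\frac{(\alpha-\varepsilon)M\log_2n}{D}\longrightarrow\frac{\alpha-\varepsilon}{\gamma}<1.$$

A large fixed $L$ therefore gives (P3). Property (P4) is immediate in all cases.

**The reward gap.** In the two-action and bandit versions, "first action" means the first completed action of $I(G_0,G_1)$. In a bandit, the arms that earn in a given period either number at most $K$ or belong to the done set of the coupled MDP. Lemma 2(b) and (P1) therefore give the following in every version:

$$\text{if the first action is not "select }v\text{", then }r_t\le1+WM\operatorname{val}(G_{1-v})\text{ for all }t.\tag{4}$$

Fix a rational $W'$ with $1/\alpha<W'<W$.

**The unconditional statements.** Consider a program $P$ that has the index of the parameter choice built in. It obtains its own text by the usual self-reproducing construction, and it builds the games $G_0,G_1$ of Lemma 1 for $P$ and $D$. Since $|P|\le D$ for large $D$, their size is bounded by a fixed polynomial in $D$. The program then proceeds as follows.

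- Given a bounding algorithm, it runs the algorithm on the instance obtained from $I(G_1,G_1)$. It outputs 0 if $Z\ge W'$, and 1 otherwise.
- Given a controller, it runs the controller on the instance obtained from $I(G_0,G_1)$ until the first action is determined. This takes polynomially many periods, with no random transition before the last. It outputs 0 if that action is "select 1", and 1 otherwise.

By (P3), $P$ halts within $2^{(1-\delta)D}\operatorname{poly}(D)$ instructions, on integers of $O(D)$ bits. For large $D$, Lemma 1 therefore applies to its output $v$.

Consider a bounding algorithm. If $v=1$, then $J^*=W$ by Lemma 2(a). Thus $Z\ge W'$, and $P$ outputs 0. If $v=0$, then both branches have value at most $2^{-D}$, and (4) gives $J^*\le1+o(1)$. Thus $Z\le1/\alpha+o(1)<W'$, and $P$ outputs 1. Both cases are contradictory.

Consider a controller. By construction, its first action is not "select $v$". By (4), it earns at most $1+WM2^{-D}=1+o(1)$. But $J^*=W$ and $\alpha W>1$, which contradicts its guarantee.

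The same argument proves the remark after Theorem 2. Take $1-\beta=2^{-4^D}$, whose exponent has $O(D)$ bits. The policy of Lemma 2(a) finishes in $8^\rho\operatorname{poly}(D)$ expected periods, where $\rho=2^D\operatorname{poly}(D)$. Its discounted value is therefore $W-o(1)$, while (4) is unchanged.

**The statements under SETH.** Take a CNF formula as in Section 4.1, and pad its number of variables to the next available value $D$. By (P4), this multiplies the number of variables by $1+o(1)$.

Let $G$ choose $D$ bits, test the clauses, and accept if all are satisfied. This game has no cycles or chance nodes, and it has $O(D^2)$ nodes. Build the instance from $I(G,G)$. Let $\tau=\operatorname{poly}(D)$ be the bound of Lemma 2(c), including the slowdown factors, and set $\beta=1-1/(\tau D)$.

If the formula is unsatisfiable, (4) shows that no period has reward above 1. If it is satisfiable, then $J^*\ge\beta^\tau W\ge(1-1/D)W$. A bounding algorithm thus decides satisfiability through the test $Z\ge W'$.

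On a satisfiable formula, a controller must earn more than 1 in some period. The done set is then not small, so by Lemma 2(c) the reward already exceeds 1 by period $\tau+1$. Simulating the controller for $\tau+1$ periods therefore decides satisfiability.

In both cases the total time is $2^{(1-\delta)D}\operatorname{poly}(D)$, which contradicts SETH. ∎
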